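\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Pj}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\dd}{\mathrm d}

\title{Sufficient statistics for weighted likelihoods\\ and the existence of entropy functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pitman--Koopman--Darmois theorem is extended to likelihood equations whose positive weights are not prescribed. Consider a model with $n\ge3$ parameters, positive analytic densities and weights on a connected sample space, and a positive definite information matrix. Suppose that the equations admit a continuous $n$-dimensional sufficient statistic for some sample size larger than $n$. Then the model is locally a generalised exponential family, unless the associated energy levels lie on an algebraic curve of degree at most $n+1$. The entropy function and the natural parameters are constructed in the proof. On the exceptional curves the conclusion holds exactly when the information matrix is symmetric, and counterexamples of degrees $n$ and $n+1$ exist. For smooth positive densities on $\R^d$, $d\ge2$, the same kind of sufficiency, together with covariance of model and weights under translations and dilations, forces the $q$-exponential form of Tsallis. This fails for $d=1$.
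\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Exponential families can be reached in two ways. They maximise the Boltzmann--Gibbs--Shannon entropy under linear constraints. They are also, by the theorem of Darmois, Koopman and Pitman \cite{Da35,Ko36,Pi36}, the only smooth models with fixed support in which samples of any size can be summarised by a fixed number of continuous statistics. The second characterisation does not mention entropy, and therefore explains why an entropy exists.

Naudts \cite{Na08} generalised the first approach. He considers entropy functions $I(p)=\sum_ah_a(p(a))$, where the strictly concave function $h_a$ may depend on the event $a$. With $f_a=-h_a'$, the strictly positive solutions of his variational principle are given by
\begin{equation}\label{gef}
f_a\bigl(p_\theta(a)\bigr)=-\alpha(\theta)-\sum_j\theta_jH_j(a).
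\end{equation}
The functions $H_j$ are called Hamiltonians. These generalised exponential families include the distributions of Tsallis \cite{Ts88}. They attain a Cram\'er--Rao bound in which averages are taken with an escort distribution, proportional to $1/f_a'(p_\theta(a))$ \cite{Na04,Na08}. The definition starts from the entropy. It leaves open which statistical property of a model guarantees that there is one.

The present paper generalises the second approach. Consider weighted likelihood equations
\begin{equation}\label{wle}
\sum_{i=1}^Nw_t(a_i)\,\frac{\partial}{\partial t_j}\ln p_t(a_i)=0,\qquad j=1,\dots,n,
\end{equation}
of the kind used in robust estimation \cite{BHHJ98}. For a family (\ref{gef}) and the weights $w=pf_a'(p)$, the left side depends on the sample only through $\sum_iH(a_i)$. If the weights are a prescribed function of the density, then the left side is the gradient of a generalised likelihood, and a converse can be obtained along classical lines. Gayen and Kumar \cite{GK23} prove such a theorem for power-law likelihoods. Here $w_t(a)$ may be any positive function, smooth in $t$. There is then no likelihood function to start from, and both the entropy and the parameters $\theta$ have to be found.

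The main result concerns analytic models with positive densities, $n\ge3$ parameters and a positive definite information matrix. It says that a continuous sufficient statistic of dimension $n$ forces (\ref{gef}) locally, unless the values of $H$ lie on an algebraic curve of degree at most $n+1$. The exception cannot be removed. It contains the moments $x,\dots,x^n$, and also the derivatives of the Weierstrass function.

As in Carath\'eodory's thermodynamics \cite{Ca09}, the entropy comes from an integrating factor. In the present problem one factor has to serve a whole linear space of one-forms. Such spaces are studied in the theory of Veronese webs \cite{GZ91}, and Pereira and Perrone \cite{PP10} relate them to varieties of minimal degree when the forms are pointwise independent. The forms that occur here are pointwise dependent. The algebraic step below is close to Green's $K_{p,1}$ theorem \cite{Gr84}, and borrows the projection of syzygies \cite{Eh94}.

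Sections 2 to 4 reduce the problem to a question about quadrics. Section 5 answers it, and Section 6 contains the main theorem, with a version for finite alphabets. Section 7 treats statistics of dimension larger than $n$. Section 8 shows that, for positive densities on $\R^d$ with $d\ge2$, an $n$-dimensional sufficient statistic and covariance under changes of origin and unit lead to the $q$-exponential family. Sections 9 to 11 contain counterexamples. A discussion follows in Section 12.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Escort families and sufficiency}

The sample space $A$ is a measure space, for instance an alphabet with counting measure. The parameter $t$ runs over a connected manifold $\D$ of dimension $n$, and $\partial_j$ denotes differentiation in local coordinates. A \emph{pair} $(p,P)$ consists of strictly positive probability densities $p_t$ and strictly positive functions $P_t$, called the escort family. Both are smooth in $t$ for every $a$. The escort need not be normalised.

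The score variables are, as in \cite{Na08},
\[
X_j(t,a)=\frac{\partial_jp_t(a)}{P_t(a)}.
\]
They are the summands of (\ref{wle}) for the weights $w=p/P$. It is assumed throughout that, for each $t$, the functions $1,X_1,\dots,X_n$ on $A$ are linearly independent.

\begin{definition}
A statistic $T$ on $A^N$ is \emph{sufficient} for the pair if the functions $t\mapsto\sum_{i=1}^NX_j(t,a_i)$ depend on the sample only through $T$. Hamiltonians $H_1,\dots,H_k$ are \emph{sufficient} if $1,H_1,\dots,H_k$ are linearly independent and their span contains every score $X_j(t,\cdot)$.
\end{definition}

For $P=p$ the first notion is the factorisation criterion of Fisher and Neyman. It is not affected by a bias correction in (\ref{wle}) that depends only on $t$ and $N$. The points $H(a)\in\R^k$ will be called the \emph{energy levels}.

Sufficient Hamiltonians give the sufficient statistic $\sum_iH(a_i)$ for every $N$. The converse is the classical part of the argument; compare \cite{BP68}.

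\begin{lemma}\label{span}
Let $A$ be a connected manifold and let the scores be continuously differentiable in $a$. If there is a continuous sufficient statistic $T:A^N\to\R^k$ for some $N>k$, then the constants and all scores span a space of dimension at most $k+1$.
\end{lemma}

\begin{proof}
Otherwise there are scores $G=(G_0,\dots,G_k)$ which are linearly independent modulo constants. Since $A$ is connected, the directional derivatives of $G$, taken at all points of $A$, span $\R^{k+1}$. Choose curves $a_0(s),\dots,a_k(s)$ in $A$ such that the derivatives of $G(a_i(s))$ at $s=0$ form a basis. The map $(s_0,\dots,s_k)\mapsto\sum_iG(a_i(s_i))$ is injective near the origin. With the remaining sample points fixed, it factors through $T$. This gives a continuous injection of an open subset of $\R^{k+1}$ into $\R^k$, contradicting invariance of domain.
\end{proof}

Suppose that there are $k=n$ sufficient Hamiltonians, which is the smallest number possible. Then
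\begin{equation}\label{scores}
X_j(t,a)=\sum_mM_{jm}(t)\bigl(H_m(a)-\mu_m(t)\bigr),
\end{equation}
with smooth $M$ and $\mu$, and $M$ is invertible. The equations (\ref{wle}) say that $\mu(t)$ equals the sample mean of $H$.

\begin{definition}
The \emph{information matrix} is the bilinear form $J_{ij}=\sum_mM_{jm}\,\partial_i\mu_m$. The pair is \emph{regular} if $J(v,v)>0$ for every tangent vector $v\ne0$.
\end{definition}

For a regular pair $\mu$ is a local diffeomorphism. Symmetry of $J$ is not assumed.

When derivatives and integrals may be interchanged one has $\int P_tX_j=0$. Hence $\mu$ is the escort average of $H$, and one more differentiation gives
\begin{equation}\label{info}
J_{ij}\int P_t=\int(\partial_i\ln P_t)(\partial_jp_t).
\end{equation}
For $P=p$ this is the Fisher information. Formula (\ref{info}) is needed only in the examples.

Equation (\ref{scores}) is the equality case of the Schwarz inequality behind the Cram\'er--Rao bound of \cite{Na04}. The notion of optimality used there requires in addition that $M$ be a multiple of the identity, which singles out the parameters in advance. Here $M$ is arbitrary.

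%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalised exponential families}

\begin{definition}
A pair is \emph{locally a generalised exponential family}, with Hamiltonians $H_1,\dots,H_n$, if near every point of $\D$ there are coordinates $\theta$, smooth functions $\alpha$ and $z>0$, and continuously differentiable functions $f_a$ with $f_a'>0$, such that (\ref{gef}) holds and
\[
P_\theta(a)=\frac1{z(\theta)\,f_a'(p_\theta(a))}.
\]
The neighbourhood is the same for all $a\in A$.
\end{definition}

To obtain the entropy, shrink the neighbourhood, extend $f_a$ to a continuous strictly increasing function on $[0,\infty)$, and let $h_a'=-f_a$. By (\ref{gef}), the function
\[
v\mapsto h_a(v)-v\bigl(\alpha(\theta)+\theta\cdot H(a)\bigr)
\]
has its unique maximum at $v=p_\theta(a)$. Summation or integration over $a$, whenever it is defined, gives the variational principle of \cite{Na08}: among probability distributions, $p_\theta$ maximises $I(p)-\theta\cdot\langle p,H\rangle$. On a finite alphabet the extension can be chosen so that $h_a(0)=h_a(1)=0$, as required there.

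Let $\dd$ denote the exterior derivative on $\D$. Differentiation of (\ref{gef}) gives
\begin{equation}\label{integrable}
\dd p(a)=-zP(a)\Bigl(\dd\alpha+\sum_{j=1}^kH_j(a)\,\dd\theta_j\Bigr),\qquad a\in A,
\end{equation}
with $k=n$. This relation serves as the definition of a generalised exponential family in \cite{Na06}. For any $k\ge n$, call the pair \emph{integrable} if (\ref{integrable}) holds locally with smooth functions $z>0$, $\alpha$ and $\theta_j$. The map $t\mapsto\theta$ is then an immersion, because no non-trivial combination of the scores is constant.

If $k=n$, the $\theta_j$ are local coordinates. In these coordinates $M=-z\,\mathrm{Id}$ and $\mu=-\nabla\alpha$, so that
\begin{equation}\label{hess}
J_{ij}=z\,\frac{\partial^2\alpha}{\partial\theta_i\partial\theta_j}.
\end{equation}
In particular, $J$ is symmetric.

\begin{proposition}\label{entropy}
A regular integrable pair with $k=n\ge2$ is locally a generalised exponential family.
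\end{proposition}

\begin{proof}
Fix $\theta_0$. By (\ref{hess}), $\alpha$ is strictly convex on a closed ball around $\theta_0$. Let $\beta$ be $\alpha$ minus its tangent function at $\theta_0$. Take $\epsilon>0$ below the minimum of $\beta$ on the boundary of the ball, and let $U$ be the part of the ball where $\beta<\epsilon$. Put $u_a=-\alpha-\theta\cdot H(a)$.

A level set of $u_a$ in $U$ has the form $\{\beta=b<\epsilon\}$ with $b$ affine. Suppose that it has more than one point. Then the compact convex set $\{\beta\le b\le\epsilon\}$ has interior points. The level set is its boundary with the possibly empty face $b=\epsilon$ removed, and is connected because $n\ge2$. It contains no critical point of the strictly concave function $u_a$, so it is a smooth hypersurface. Since $\dd p(a)=zP(a)\,\dd u_a$, the function $p(a)$ is constant on it.

Hence $p(a)=g_a(u_a)$ on $U$, with $g_a'(u_a)=zP(a)>0$. If $u_a$ attains its maximum in $U$, this holds at the maximal value by continuity. Take for $f_a$ the inverse of $g_a$.
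\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The integrating factor}

Let $H_1,\dots,H_k$ be sufficient. The vectors $\ell_a=(1,H(a))$ span $V=\R^{k+1}$. There are unique smooth one-forms $\omega(\ell)$ on $\D$, linear in $\ell\in V$, such that
\[
\dd p(a)=P(a)\,\omega(\ell_a).
\]
Taking the exterior derivative gives
\begin{equation}\label{frob}
\dd\omega(\ell_a)=-\dd\ln P(a)\wedge\omega(\ell_a).
\end{equation}
Fix $t$ and let $W$ be the cotangent space at $t$. The values of $\omega(\ell)$ and $\dd\omega(\ell)$ at $t$ define linear maps
\[
s:V\to W,\qquad B:V\to\Lambda^2W,
\]
and $s$ is surjective. By (\ref{frob}), the quadratic map
\begin{equation}\label{quadric}
Q_t(\ell)=s(\ell)\wedge B(\ell)
\end{equation}
vanishes at every $\ell_a$.

The next statement is of a kind familiar from the theory of foliations.

\begin{proposition}\label{factor}
Let $n\ge3$ and assume that $Q_t$ vanishes on all of $V$ for a dense set of $t$. Then there is a unique one-form $\eta$ on $\D$ such that $\dd\omega(\ell)=\eta\wedge\omega(\ell)$ for all $\ell$. It is closed, and the pair is integrable.
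\end{proposition}

\begin{proof}
By continuity $Q_t=0$ for all $t$. Polarisation gives
\begin{equation}\label{polar}
s(\ell)\wedge B(\ell')+s(\ell')\wedge B(\ell)=0.
\end{equation}
If $s(\ell')=0$, then $w\wedge B(\ell')=0$ for all $w\in W$. Since $n\ge3$, this implies $B(\ell')=0$. So $B$ may be regarded as a map on $W$.

Let $e_1,\dots,e_n$ be a basis of $W$. From $e_i\wedge B(e_i)=0$ one gets $B(e_i)=\eta_i\wedge e_i$, and (\ref{polar}) becomes $(\eta_i-\eta_j)\wedge e_i\wedge e_j=0$. Hence the coefficient of $e_m$ in $\eta_i$ is the same for all $i\ne m$. These coefficients define $\eta$ with $B=\eta\wedge s$. This linear system has a unique solution, which is therefore smooth in $t$.

Differentiating $\dd\omega(\ell)=\eta\wedge\omega(\ell)$ gives $\dd\eta\wedge\omega(\ell)=0$ for all $\ell$. Using $n\ge3$ again, $\dd\eta=0$. Locally write $\eta=\dd\ln z$. Then all the forms $\omega(\ell)/z$ are closed. Their primitives, taken for the standard basis of $V$, are the functions $-\alpha$ and $-\theta_j$ of (\ref{integrable}).
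\end{proof}

For $k=n$, equation (\ref{scores}) shows that the kernel of $s$ is spanned by $\nu=(1,\mu(t))$, and that
\begin{equation}\label{skew}
B(\nu)=-\sum_{i,j}J_{ij}\,\dd t_i\wedge\dd t_j.
\end{equation}
Thus $B(\nu)=0$ if and only if $J$ is symmetric.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Quadrics through the energy levels}

The Hamiltonians may satisfy many quadratic relations, as polynomials do. One therefore has to use the special form of (\ref{quadric}).

In this section $V=\C^{n+1}$ and $W=\C^n$, with $n\ge3$. Points of the projective space $\Pj^n$ are identified with vectors representing them. A variety is \emph{non-degenerate} if it lies in no hyperplane. The following standard facts are used \cite{ACGH85,Ha92}.

\begin{itemize}
\item[(G1)] Cut an irreducible non-degenerate variety of dimension at least two with a general hypersurface of degree $e\ge2$. By Bertini's theorem the section is irreducible and has $e$ times the degree. It is non-degenerate, since its degree exceeds that of a hyperplane section.
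\item[(G2)] An irreducible non-degenerate curve in $\Pj^r$ has degree at least $r$. For $r\ge3$, projection from a general point of the curve is birational onto its image and lowers the degree by one. Projection from a general point of $\Pj^r$ is birational onto its image and preserves the degree.
\end{itemize}

An \emph{obstruction with centre $\nu$} is a quadratic map $Q=s\wedge B$, not identically zero, where $s:V\to W$ is linear with kernel $\C\nu$ and $B:V\to\Lambda^2W$ is linear.

\begin{lemma}\label{project}
Let $Q$ be an obstruction with centre $\nu$. Let $y_1,\dots,y_{n-3}$ be zeros of $Q$, with span $L$. Then
\[
\bar Q(\ell)=Q(\ell)\wedge s(y_1)\wedge\dots\wedge s(y_{n-3})\ \in\Lambda^nW\cong\C
\]
defines a quadratic form on $V/L$. It vanishes at the images of $\nu$ and of all zeros of $Q$. In any set of zeros which spans $V$, the $y_i$ can be chosen so that $\bar Q\ne0$. In that case $\nu,y_1,\dots,y_{n-3}$ are linearly independent.
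\end{lemma}

\begin{proof}
One may assume that no $s(y_i)$ vanishes. Then $Q(y_i)=0$ means that $B(y_i)$ is divisible by $s(y_i)$. Adding a multiple of $y_i$ to $\ell$ changes $s(\ell)$ and $B(\ell)$ by terms divisible by $s(y_i)$, and so leaves $\bar Q$ unchanged. The vanishing statement is clear.

If the $y_i$ run over a spanning set, the products $s(y_1)\wedge\dots\wedge s(y_{n-3})$ span $\Lambda^{n-3}W$. A non-zero value of $Q$ has non-zero exterior product with one of them. The corresponding $s(y_i)$ are independent, which gives the last statement.
\end{proof}

\begin{proposition}\label{curve}
Let $\mathcal N\subset\Pj^n$ be countable and Zariski dense. For each $\nu\in\mathcal N$ let $Q_\nu=s_\nu\wedge B_\nu$ be an obstruction with centre $\nu$. Assume that the set $Z$ of common zeros of the $Q_\nu$ cannot be covered by $2^n$ hyperplanes. Then
\begin{enumerate}
\item[(a)] $Z$ lies on a possibly reducible curve of degree at most $n+1$;
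\item[(b)] $B_\nu(\nu)\ne0$ for some $\nu\in\mathcal N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assign to an algebraic set the sum of $2^{\dim Y}\deg Y$ over its irreducible components $Y$. By B\'ezout's theorem, intersection with a quadric does not increase this number. Hence $Z$ has at most $2^n$ components. One of them, say $Y$, must be non-degenerate.

\paragraph{Projection to three dimensions.}
Let $C\subset Y$ be any irreducible non-degenerate curve. Such curves exist by (G1). For each $\nu$, Lemma \ref{project} shows that $\bar Q_\nu\ne0$ for a non-empty Zariski open set of tuples $(y_1,\dots,y_{n-3})\in C^{n-3}$. An irreducible complex variety is not a countable union of proper closed subvarieties. One can therefore choose a tuple which works for all $\nu\in\mathcal N$, and which also satisfies any finite number of further genericity conditions. Denote the projection from this tuple to $\Pj^3$ by a bar. For $n=3$ it is the identity.

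By (G2), the curve $\bar C$ is non-degenerate and has degree $\deg C-(n-3)$. Each point $\bar\nu$ lies on the quadric $\bar Q_\nu=0$, which contains $\bar C$. The points $\bar\nu$ are Zariski dense, so these quadrics cannot all coincide. They are irreducible, because $\bar C$ lies in no plane. Two distinct ones intersect in a curve $E$ of degree four, counted with multiplicities. Hence $\deg\bar C\le4$ and $\deg C\le n+1$.

If $\dim Y\ge2$, then (G1) provides curves $C$ of arbitrarily large degree. Therefore $Y=C$ is a curve of degree $n$ or $n+1$.

\paragraph{The remaining points of $Z$.}
A point off the curve stays off it under the projection. To see this, consider one step, with a non-degenerate curve of degree at most $r+1$ in $\Pj^r$, $r\ge4$, and a point $x$ not on it. Projection of the curve from $x$ is birational onto its image, since the image has degree at least $r-1$ and $2(r-1)>r+1$. So the line from $x$ to a general point $y$ of the curve is not tangent at $y$ and meets the curve nowhere else. This means that projection from $y$ maps $x$ to a point off the image curve. Moreover, three non-collinear points remain non-collinear if $y$ is outside their plane.

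Thus any given points of $Z\setminus Y$, finite in number, are mapped into $E\setminus\bar Y$ by a suitable tuple. If $\deg Y=n+1$, then $E=\bar Y$, and hence $Z=Y$. If $\deg Y=n$, then $E$ is the union of $\bar Y$ and a line. So $Z\setminus Y$ contains no three non-collinear points, and lies on a line. This proves (a).

\paragraph{Proof of (b).}
Suppose that $B_\nu(\nu)=0$ for all $\nu$. Then $Q_\nu(\ell+c\nu)=Q_\nu(\ell)$, so the quadric $\bar Q_\nu=0$ is a cone with vertex $\bar\nu$. The projection of $\bar Y$ from $\bar\nu$ then lies on a conic. This happens for a Zariski dense set of centres, which contradicts (G2) because $\deg\bar Y\ge3$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The characterisation theorem}

From here on, an algebraic curve through the energy levels means a possibly reducible curve in $\Pj^n$ containing the points $\ell_a$.

\begin{theorem}\label{main}
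Consider a regular pair with $n\ge3$ parameters and $n$ sufficient Hamiltonians. Assume that the energy levels cannot be covered by $2^n$ affine hyperplanes.
\begin{enumerate}
\item[(a)] If the levels lie on no algebraic curve of degree at most $n+1$, then the pair is locally a generalised exponential family.
\item[(b)] In all cases, the pair is locally a generalised exponential family if and only if $J$ is symmetric on $\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Symmetry of $J$ is necessary by (\ref{hess}).

Suppose that the pair is not locally a generalised exponential family. By Propositions \ref{entropy} and \ref{factor}, the open set of $t$ with $Q_t\ne0$ is not empty. By regularity its image under $\mu$ is open in $\R^n$. Take a countable dense subset of this image, and one preimage $t$ of each of its points. The complexified maps $Q_t$ are obstructions, and their centres $(1,\mu(t))$ are Zariski dense.

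Their common zero set contains all $\ell_a$. It cannot be covered by $2^n$ hyperplanes, since the real points of a complex hyperplane lie in a real hyperplane. By Proposition \ref{curve}(a), the levels lie on a curve of degree at most $n+1$. By Proposition \ref{curve}(b) and (\ref{skew}), $J$ fails to be symmetric at some point.
\end{proof}

For analytic models the condition on hyperplanes is automatic. This gives the announced extension of the Pitman--Koopman--Darmois theorem.

\begin{corollary}\label{pkd}
Let $A$ be a connected real analytic manifold, let the scores be analytic in $a$, and let $n\ge3$. Suppose that there is a continuous sufficient statistic $A^N\to\R^n$ for some $N>n$. Then there are $n$ sufficient Hamiltonians. If the pair is regular, statements (a) and (b) of Theorem \ref{main} hold. In particular, a regular pair is locally a generalised exponential family if the differential of $H$ has rank at least two at some point of $A$.
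\end{corollary}

\begin{proof}
Lemma \ref{span} gives $n$ sufficient Hamiltonians, which are analytic. A non-zero affine function of $H$ is a non-zero analytic function on $A$. A finite product of such functions does not vanish identically. So the levels cannot be covered by finitely many hyperplanes.
\end{proof}

Theorem \ref{main} applies to countable alphabets and to large finite ones. For generic Hamiltonians a few letters are enough.

\begin{proposition}
Let $n\ge3$ and let $A$ be finite, with at least $n+6$ elements. There is a proper algebraic subset of $(\R^n)^A$ such that, for $H$ outside it, every regular pair with $n$ parameters for which $H$ is sufficient is locally a generalised exponential family.
\end{proposition}

\begin{proof}
Select $n+6$ letters. Require that their vectors $\ell_a$ span $V$, that any $n-3$ of them are independent, and that projection from these sends the other nine to points of $\Pj^3$ lying on exactly one quadric. These are finitely many non-empty Zariski open conditions.

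If $Q_t\ne0$, then Lemma \ref{project} places $(1,\mu(t))$ on the cone over one of these finitely many quadrics. By regularity this happens only on a nowhere dense set of $t$. Now apply Propositions \ref{factor} and \ref{entropy}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Statistics of higher dimension}

Now allow $k\ge n$ sufficient Hamiltonians, and drop regularity. Let $Y\subset\Pj^k$ be the complex Zariski closure of the points $\ell_a$. The $n$ scores at $t$ are linear forms on $V$. Let $Y_t=Y\cap\Pj(\ker s)$ be the set of their common zeros on $Y$.

\begin{theorem}\label{curved}
Let $n\ge3$. The pair is integrable in each of the following cases.
\begin{enumerate}
\item[(a)] $Y$ lies on no quadric.
\item[(b)] $Y$ is irreducible of dimension $m\ge2$, and $\dim Y_t\le m-3$ for a dense set of $t$. For $m=2$ this means that $Y_t$ is empty.
\end{enumerate}
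\end{theorem}

The proof uses Mumford's vanishing theorem \cite{Mu67} in the following form. If $\pi$ is a morphism from a smooth connected complex projective surface $\tilde S$ to a projective space, with two-dimensional image, then $H^1(\tilde S,\pi^*\mathcal O(-1))=0$.

\begin{proof}
By Proposition \ref{factor} it is enough to show that $Q_t=0$ for a dense set of $t$. In case (a) this is immediate.

In case (b), fix $t$ with $\dim Y_t\le m-3$. Cutting $Y$ with $m-2$ general quadrics gives an irreducible non-degenerate surface $S$ which misses $Y_t$. Let $\pi:\tilde S\to S$ be a resolution of singularities. The lines spanned by $s(\ell)$, $\ell\in S$, form a subbundle of the trivial bundle $\tilde S\times W$, isomorphic to $\pi^*\mathcal O(-1)$.

On $S$ one has $s\wedge B=0$. On the open set where the $i$-th component of $s(\ell)$ is non-zero, contraction of this identity with the $i$-th dual basis vector gives
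\[
B(\ell)=\eta_i(\ell)\wedge s(\ell),
\]
with $\eta_i$ a regular $W$-valued function. These open sets cover $S$. The differences $\eta_i-\eta_j$ form a cocycle with values in the subbundle. By the vanishing theorem, the $\eta_i$ can be corrected by sections of the subbundle so that they agree on the overlaps in $\tilde S$. They then define a regular map $\tilde S\to W$, which must be a constant $\eta$. Since $S$ spans $V$, one has $B=\eta\wedge s$ everywhere, and $Q_t=0$.
\end{proof}

Integrability implies that (\ref{gef}) holds, with $\theta=\theta(t)\in\R^k$, near every $t$ at which $\dd p(a)\ne0$. Here the neighbourhood may depend on $a$. In this sense the model is a curved generalised exponential family.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The $q$-exponential family}

Sufficiency produces an entropy function, but does not select one. A selection is made by requiring independence of the origin and the unit of measurement. Ferguson \cite{Fe62} studied this requirement within the standard exponential family, and Csisz\'ar \cite{Cs91} obtained power laws from scale invariance of an inference rule defined for all linear constraints. Below, only a single model and its weights are given.

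Let $A=\R^d$ with Lebesgue measure. A pair is \emph{covariant} if the group of maps $gx=\lambda x+b$, $\lambda>0$, acts smoothly on $\D$ and
\[
p_{gt}(gx)=\lambda^{-d}p_t(x),\qquad P_{gt}(gx)=\lambda^{-d}P_t(x).
\]
Write $\ln_qu=(u^{1-q}-1)/(1-q)$ and $\ln_1=\ln$.

\begin{theorem}\label{tsallis}
Consider a covariant pair on $\R^d$, $d\ge2$, with $n$ parameters, which is jointly smooth in $t$ and $x$. Suppose that it has a continuous sufficient statistic with values in $\R^n$ for some sample size $N>n$. Then there are a real number $q$, polynomials $H_0,H_1,\dots,H_n$, and smooth functions $z$, $\alpha$, $\theta_j$ on $\D$, such that
\[
P_t=\frac{p_t^{\,q}}{z(t)},\qquad
\ln_qp_t(x)=-\alpha(t)-H_0(x)-\sum_{j=1}^n\theta_j(t)H_j(x)
\]
for all $t$ and $x$.
\end{theorem}

The escort is thus the one of Tsallis, Mendes and Plastino \cite{TMP98}. Neither regularity nor analyticity is assumed, and the conclusion is global.

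\begin{proof}
Let $D_x$ be the vector field on $\D$ which generates the dilations with centre $x$. Covariance gives
\begin{equation}\label{dilate}
D_x\ln p(x)=D_x\ln P(x)=-d.
\end{equation}
Every non-zero generator of the group is a multiple of some $D_x$ or generates translations. An integrable positive density is not invariant under translations. So the orbits in $\D$ have dimension $d+1$, and $n\ge3$.

\paragraph{The Hamiltonians.}
By Lemma \ref{span}, the constants and the scores span a space $\V$ of dimension $n+1$. The forms $\omega_x=\dd p(x)/P(x)$ satisfy $g^*\omega_{gx}=\omega_x$. Hence $\V$ is invariant under translations and dilations. Each operator $\partial/\partial x_i$ acts on $\V$ and is conjugate to its positive multiples, so it is nilpotent. Therefore $\V$ consists of polynomials. It contains the homogeneous parts of its elements.

The space $\V$ contains all linear functions. If not, there is a direction $e$ in which all its linear functions are constant. Then every $F\in\V$ is constant in that direction. Indeed, otherwise some derivative $F'$ of $F$, possibly of order zero, would have $e\cdot\nabla F'$ equal to a non-zero constant, and so would the linear part of $F'$. In particular the score $e\cdot\nabla p_t/P_t$ is constant along lines of direction $e$. So $p_t$ is positive and monotone on each such line, which contradicts integrability.

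Choose a basis $1,H_1,\dots,H_n$ of $\V$ with $H_i=x_i$ for $i\le d$. The affine part of $Y$ is the graph $H(\C^d)$, which is irreducible of dimension $d$. If it contained $\mu(t)$, then $\mu(t)=H(x)$ with $x$ real, and all scores at $t$ would vanish at $x$. This is excluded by (\ref{dilate}). So $Y_t$ is empty. The proof of Theorem \ref{curved} gives $Q_t=0$, and Proposition \ref{factor} provides the closed form $\eta$.

\paragraph{The exponent.}
By its uniqueness, $\eta$ is invariant under the group. For a generator $\xi$, Cartan's formula then shows that $\eta(\xi)$ is constant on $\D$. Since $\dd\eta=0$, it follows that $\eta$ vanishes on commutators of generators. The translation generator $D_x-D_0$ is such a commutator. So $\eta(D_x)$ depends neither on $t$ nor on $x$.

By (\ref{frob}), the form $\eta+\dd\ln P(x)$ has zero exterior product with $\dd\ln p(x)$, which vanishes nowhere. Hence
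\[
\eta+\dd\ln P(x)=q\,\dd\ln p(x)
\]
for some function $q$ of $t$ and $x$. Evaluation on $D_x$ gives $q=1-\eta(D_x)/d$, which is a constant.

Put $z(t)=p_t(0)^q/P_t(0)$. Then $\eta=\dd\ln z$, and $c(x)=z(t)P_t(x)/p_t(x)^q$ does not depend on $t$. By covariance $c(gx)/c(x)$ does not depend on $x$. For a dilation this ratio equals one at the centre, hence everywhere. So $c(x)=c(0)=1$, which is the formula for $P_t$.

Finally, $\dd\ln_qp(x)=\omega_x/z$. Integration along paths shows that $\ln_qp_t-\ln_qp_{t_0}\in\V$ for a fixed $t_0$. Evaluation on the translation generators shows that the partial derivatives of $\ln_qp_{t_0}$ in $x$ belong to $\V$. So $H_0=-\ln_qp_{t_0}$ is a polynomial.
\end{proof}

The theorem is false for $d=1$. Consider the normalised densities $p=R/S$, where $R$ and $S$ are coprime positive polynomials of degrees two and four, and $S$ is monic. Take a connected component of this six-dimensional family, with $P=S^{-2}/\int S^{-2}$. The pair is covariant.

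Let a dot denote a derivative along a tangent vector of $\D$. The scores are multiples of $S\dot R-R\dot S$. By coprimality they vanish only for the zero tangent vector, and they have zero escort average. They have degree at most six, so the first six sample moments are sufficient. However, no $\ln_qp$ is a polynomial, because $p'/p$ has complex poles with residues of both signs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Moments}

The Hamiltonians $H_j(x)=x^j$, $j=1,\dots,n$, on $A=(0,1)$ have their levels on a curve of degree $n$. For every $n\ge3$ they admit a regular pair which is not a generalised exponential family.

Fix $K>0$. For real $b$ and a polynomial $R$ of degree at most $n-1$, put
\[
p(x)=\exp\Bigl(K\bigl[e^{bx}R(x)-x^{n-1}\bigr]\Bigr),\qquad P(x)=e^{bx}p(x).
\]
Near $b=0$, $R=x^{n-1}$, the condition $\int p=1$ defines an $n$-dimensional manifold $\D$. The scores
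\[
\dot p/P=K(\dot R+\dot b\,xR)
\]
have degree at most $n$. So the Hamiltonians are sufficient.

At the base point $p=P=1$. The tangent vectors correspond to the polynomials $F=\dot R+\dot b\,x^n$ with $\int F=0$. Let $b(F)$ be the coefficient of $x^n$ in $F$. Formula (\ref{info}) gives
\[
J(F_1,F_2)=K^2\int F_1F_2+K\,b(F_1)\int xF_2.
\]
For large $K$ this is positive definite, and the pair is regular near the base point. Take for $F_1$ the monic orthogonal polynomial of degree $n$ on $(0,1)$, and $F_2=x-\frac12$. Then $J(F_1,F_2)=K/12$, while $J(F_2,F_1)=0$. So $J$ is not symmetric.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Elliptic functions}

The degree $n+1$ in Theorem \ref{main} cannot be lowered. The example comes from a non-linear boundary value problem for analytic functions. Problems of this type are used in \cite{Za00} to construct Veronese webs.

Let $A=\R/2\pi\mathbb Z$ with normalised Lebesgue measure. Let $\wp$ be the Weierstrass function with periods $2\pi$ and $2i$, and put
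\[
H_j(x)=\wp^{(j-1)}(x-i),\qquad j=1,\dots,n.
\]
The real span $\V$ of $1,H_1,\dots,H_n$ consists of the elliptic functions which are real on $\R$ and whose only singularity, modulo periods, is a pole of order at most $n+1$ at $i$. They are also real on the line $\operatorname{Im}x=1$. The levels are Zariski dense in an elliptic curve of degree $n+1$.

Let $\mathcal W$ be the Banach algebra of real functions $v=\sum_mv_me^{imx}$ with $\sum_m|v_m|e^{|m|/2}<\infty$. It contains $\V$. For $v$ of zero mean define
\[
\mathcal Cv=\sum_{m\ne0}i\coth(m)\,v_me^{imx}.
\]
Then
\[
\mathcal Cv+iv=\sum_{m\ne0}\frac{2iv_m}{1-e^{-2m}}\,e^{imx}
\]
is holomorphic near the strip $0\le\operatorname{Im}x\le1$, and real on its upper edge.

To extend $\mathcal C$ to constants, take the Weierstrass zeta function and put $\psi(x)=\zeta(x-i)-(x-i)\zeta(\pi)/\pi$. This function has period $2\pi$, has a simple pole at $i$, and is real on the upper edge. Its derivative is real on $\R$, so its imaginary part is constant there. The constant is not zero, since otherwise reflection would make $\psi$ elliptic with a single simple pole. Put $\mathcal C1=\operatorname{Re}\psi/\operatorname{Im}\psi$. Now $\mathcal C$ is a bounded operator on $\mathcal W$. For every $v$, the function $\mathcal Cv+iv$ extends to the strip, is real on the upper edge, and has at most a simple pole at $i$.

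Let $G(u)=\int_0^u\tan(e^y-1)\,\dd y$. Since $G(0)=G'(0)=0$, the implicit function theorem shows that
\[
u=F+\mathcal C\,G(u)
\]
has a unique small solution $u\in\mathcal W$ for small $F\in\V$, depending analytically on $F$. The condition $\int e^u=1$ defines an $n$-dimensional manifold $\D$ through $F=0$. On it put
\[
p=e^u,\qquad\gamma=p-1,\qquad P=p\,e^{\mathcal C\gamma}\cos\gamma.
\]

Differentiation along $\D$ gives
\[
\dot u\,(1+i\tan\gamma)=\dot F+(\mathcal C+i)(\dot u\tan\gamma).
\]
The right side extends to the strip, is real on the upper edge, and has a pole of order at most $n+1$ at $i$. Because $p$ is normalised, $\gamma$ has zero mean. Hence $\exp(\mathcal C\gamma+i\gamma)$ extends to the strip without zeros or poles, and is also real on the upper edge. On $\R$ the quotient of these two functions equals
\[
\frac{\dot u}{e^{\mathcal C\gamma}\cos\gamma}=\frac{\dot p}{P}.
\]
It is real on both edges, so by reflection it belongs to $\V$. The Hamiltonians are therefore sufficient.

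At $F=0$ one has $p=P=1$, and the tangent vectors are the elements of $\V$ with zero mean. Formula (\ref{info}) gives
\[
J(F_1,F_2)=\int F_1F_2+\int(\mathcal CF_1)F_2.
\]
The second term is antisymmetric, so the pair is regular near $F=0$. Take $F_1=H_1-\int H_1$, with Fourier coefficients $v_m$, and $F_2=H_2=F_1'$. The second term then equals $\sum_{m\ne0}m\coth(m)|v_m|^2>0$. Again $J$ is not symmetric.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two parameters}

For $n=2$, Theorem \ref{main}(a) fails even when the levels fill an open set. Let $A$ be the annulus $1<|x|<2$ in $\C$, with normalised area. For complex $t$ with $|t|<1/4$ put
\[
p_t(x)=1-\operatorname{Re}\bigl[(1+i)\ln(1-t/x)\bigr],\qquad P_t(x)=|x-t|^{-2}.
\]
The density is positive. It is normalised because the logarithm has zero average on circles around the origin. The scores are $\operatorname{Re}[(1+i)\,\dot t\,\overline{(x-t)}]$. So the two real coordinates of $x$ are sufficient Hamiltonians, and $\mu(t)=t$. The information matrix $J(v,w)=\operatorname{Re}[(1+i)\bar vw]$ is positive definite and not symmetric.

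In the examples of Sections 9 to 11 a different escort does not help. Suppose that it has the same sufficient Hamiltonians, with forms $\omega'(\ell)$. At each $t$ one has $\omega'(\ell)\wedge\omega(\ell)=0$ on $Y$, so the ratio of the two forms is a regular function on $Y\setminus\{\nu\}$. Here $Y$ is either the projective plane or an irreducible projective curve, which misses $\nu$ for a dense set of $t$. In both cases the ratio is constant. The two escorts therefore differ by a factor depending only on $t$, and so do their information matrices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

Theorem \ref{main} and Corollary \ref{pkd} derive the families of \cite{Na08} from a requirement on data reduction. For regular analytic pairs with at least three parameters, and away from the exceptional curves, a sufficient statistic of the smallest possible dimension produces the natural parameters, the entropy function and the relation between model and escort. The proof constructs $f_a$ separately for each event. This gives a reason for admitting event-dependent entropies, which in \cite{Na08} are illustrated by the percolation problem.

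Sections 9 to 11 show that the degree $n+1$ and the restriction $n\ge3$ are both optimal. On the exceptional curves the only obstruction is the antisymmetric part of the information matrix. Elsewhere its vanishing, which resembles a reciprocity relation, is a consequence of sufficiency.

Theorem \ref{tsallis} identifies the place of non-extensive thermostatistics within the general formalism. In dimension two or more, the power-law escort and the $q$-logarithm follow from sufficiency and covariance, without any axiom on entropy.

Some questions remain. All densities have been taken strictly positive, so the cutoff case of \cite{Na08} is not covered. The entropy of Theorem \ref{main} is local in the parameters; the construction becomes global only under further assumptions, such as simple connectedness of $\D$ and connectedness of the level sets of each $p(a)$. Finally, it has not been determined exactly which curves of degree $n+1$, or which small non-generic alphabets, carry counterexamples.

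\end{document}
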